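# Hierarchical Cyclic Pursuit: A Short Proof That the Laplacian Spectra of Ring Digraphs Lie on Algebraic Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider networks in which $m$ identical chains of $n$ agents are joined into a ring by one-way links. Each agent pursues its predecessor, and some also pursue their successor in the same chain. Parsegov, Chebotarev, Shcherbakov, and Ibáñez showed that, for a fixed chain, the Laplacian spectra of these networks lie on one bounded algebraic curve of order $2n$, contained in the open right half-plane apart from the origin. We prove this theorem using only a scalar recurrence and the triangle inequality. The same recurrence gives the equation of the curve, the characteristic polynomial, and a rate at which the eigenvalues fill the curve.

## I. Introduction

Whether a network of identical linear agents reaches consensus depends on where the Laplacian eigenvalues of its communication digraph lie. When the network grows by repeating a fixed component, it is therefore useful to know a set that contains these eigenvalues for every network size.

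The basic example is *cyclic pursuit* [1], [2], where the digraph is a directed cycle and the spectrum lies on the circle $|\lambda-1|=1$. If every second link is made two-way, the circle is replaced by Cassini ovals [3]. Parsegov, Chebotarev, Shcherbakov, and Ibáñez [4] treated rings built from an arbitrary repeated chain, called a *macro-vertex*. Their main result [4, Theorem 2] places the spectra of all rings with a given $n$-node macro-vertex on a bounded algebraic curve of order $2n$ in $\mathbb C^+\cup\{0\}$. It underlies their consensus condition for any number of agents.

The proof in [4] starts from a formula of Agaev and Chebotarev [5, Theorem 4], obtained by determinant expansion, which expresses the characteristic polynomial through a product of modified Chebyshev polynomials. The density of the roots of unity and the continuity of polynomial roots then show that the eigenvalues fill the curve. The half-plane property comes from the general theory of Laplacian spectra, and boundedness from a separate growth estimate.

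Another route is available from the theory of periodic tridiagonal operators [6], [7]. A Fourier transform reduces the problem to a family of $n\times n$ matrices, whose determinants are then expanded. If exactly one of the two products of off-diagonal entries vanishes, as it does here, the spectrum lies on the preimage of a circle under a polynomial. Gershgorin's theorem, applied to this family, would then locate the curve.

In this paper, we dispense with both the determinants and the Fourier reduction. We replace each missing reverse arc by a loop, so that all eigenvector equations have the same form. Since the links between macro-vertices are one-way, these equations can be solved from a single starting value, which is multiplied by one polynomial $P(\lambda)$ across each macro-vertex. Closing the ring gives $P(\lambda)^m=1$. One application of the triangle inequality to the same recurrence puts the whole curve $|P(\lambda)|=1$ in the disk $|\lambda-2|\le2$. This gives boundedness and the half-plane property together, with no limit argument.

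The individual devices are classical. Solving for an eigenvector from its last coordinate is Hyman's method for Hessenberg matrices [8, Ch. 7]. The polynomial $P$ is a scalar counterpart of a transfer matrix; see [9], where singular transfer matrices are related to one-way propagation. Equalizing degrees by loops is standard, and choosing a coordinate of largest modulus is the idea behind Gershgorin's theorem [10]. Our contribution is to combine them into a proof of the theorem of [4] that needs no auxiliary spectral results.

Section II gives the definitions and states the problem. Section III-A contains the entire proof. The rest of Section III recovers the additional facts that appear in the original proof, computes examples, and treats weighted arcs.

We write $j=\sqrt{-1}$ and $\mathbb C^+=\{\lambda\in\mathbb C:\operatorname{Re}\lambda>0\}$.

## II. Preliminaries and Problem Statement

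Digraphs may have loops and multiple arcs, and arcs are counted with multiplicity.

**Definition 1.** The *Laplacian matrix* $\mathcal L_N$ of a digraph with nodes $1,\dots,N$ and arc multiset $\mathcal E$ is given by
$$
(\mathcal L_Nv)_i=\sum_{(i,k)\in\mathcal E}(v_i-v_k),\qquad v\in\mathbb C^N. \tag{1}
$$

In particular, loops do not affect $\mathcal L_N$. The next definition describes the digraphs of [4].

**Definition 2.** Let $m,n\ge1$, $N=mn$, and $S\subseteq\{1,\dots,n-1\}$. The *ring digraph* $\mathcal G_{m,n}$ with *pattern* $S$ has nodes $1,\dots,N$ and the following arcs:

- the *main arcs* $(1,N),(N,N-1),\dots,(2,1)$;
- the *reverse arcs* $(kn+i,\,kn+i+1)$ for $i\in S$ and $0\le k<m$.

Its *macro-vertices* are the $m$ chains on the nodes $kn+1,\dots,kn+n$.

In the terminology of [4], a ring is *complex* if it can be represented with two or more macro-vertices, and *simple* otherwise. The *round replications* of a simple ring $\mathcal G_{1,n}$ are the rings $\mathcal G_{m,n}$, $m\ge2$, with the same pattern. We will not need $\mathcal G_{1,n}$ to be simple.

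For fixed $n$ and $S$, our aims are:

- to find an algebraic curve of order $2n$ that contains the Laplacian spectra of all the rings $\mathcal G_{m,n}$;
- to show that this curve is bounded and lies in $\mathbb C^+\cup\{0\}$.

As in [4], the *order* of a curve $f(x,y)=0$ is the degree of the polynomial $f$.

## III. Laplacian Spectra of Ring Digraphs

### A. Laplacian Spectra and Algebraic Curves

Attach a loop to each node that has no outgoing reverse arc. For $1\le i\le n$, put
$$
i'=\begin{cases}i+1,& i\in S,\\ i,& i\notin S.\end{cases}
$$
Since $n\notin S$, we have $i\le i'\le n$. Exactly two arcs now leave node $kn+i$: its main arc and an arc to $kn+i'$. By (1), the equation $\mathcal L_Nv=\lambda v$ becomes
$$
v_{kn+i-1}=(2-\lambda)v_{kn+i}-v_{kn+i'},\qquad 1\le i\le n,\quad 0\le k<m, \tag{2}
$$
with the closing condition $v_0=v_N$.

Define polynomials in $\lambda$ by the same recurrence,
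$$
p_n=1,\qquad p_{i-1}=(2-\lambda)p_i-p_{i'},\qquad i=n,\dots,1, \tag{3}
$$
and set
$$
P=p_0,\qquad \Gamma=\{\lambda\in\mathbb C:|P(\lambda)|=1\}.
$$
Neither $P$ nor $\Gamma$ depends on $m$. The following statement contains [4, Theorem 2].

**Theorem 1.** *Let $n\ge1$ and $S\subseteq\{1,\dots,n-1\}$.*

1. *For every $m\ge1$, the Laplacian eigenvalues of $\mathcal G_{m,n}$ are exactly the solutions of $P(\lambda)^m=1$. In particular, they lie on $\Gamma$.*
2. *The set $\Gamma$ is an algebraic curve of order $2n$.*
3. *The curve $\Gamma$ lies in the disk $|\lambda-2|\le2$. Hence it is bounded and contained in $\mathbb C^+\cup\{0\}$.*

*Proof.* 1) Equations (2) determine $v_{N-1},\dots,v_0$ successively from $v_N$. By comparison with (3), they are equivalent to
$$
v_{kn+i}=p_i(\lambda)\,v_{(k+1)n},\qquad 0\le i\le n,\quad 0\le k<m.
$$
Taking $i=0$ for each $k$ gives $v_0=P(\lambda)^mv_N$. The solution is nonzero exactly when $v_N\ne0$, and in that case $v_0=v_N$ means $P(\lambda)^m=1$.

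2) By descending induction in (3), the leading term of $p_i$ is $(-\lambda)^{n-i}$. Thus $\Gamma$ is the zero set of the real polynomial
$$
f(x,y)=|P(x+jy)|^2-1, \tag{4}
$$
whose part of highest degree is $(x^2+y^2)^n$.

3) Evaluate the $p_i$ at a point $\lambda\in\Gamma$. Since $|p_0|=|p_n|=1$, the maximum $M\ge1$ of $|p_0|,\dots,|p_n|$ is attained at some index $i\ge1$. For this index, (3) gives
$$
|2-\lambda|\,M=|p_{i-1}+p_{i'}|\le2M.
$$
Therefore $|\lambda-2|\le2$. Equivalently, $|\lambda|^2\le4\operatorname{Re}\lambda$, so $\operatorname{Re}\lambda>0$ unless $\lambda=0$. ∎

### B. Density and the Characteristic Polynomial

The proof in [4] also shows that the eigenvalues are dense in the curve. We did not need this fact, but it follows from Theorem 1 with an explicit bound.

**Corollary 1.** *For every $m\ge1$, each point of $\Gamma$ is within distance $(\pi/m)^{1/n}$ of a Laplacian eigenvalue of $\mathcal G_{m,n}$. Hence $\Gamma$ is the closure of the union of these spectra.*

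*Proof.* Given $\lambda\in\Gamma$, choose an $m$th root of unity $\sigma$ with $|P(\lambda)-\sigma|\le\pi/m$. The zeros $\lambda_1,\dots,\lambda_n$ of $P-\sigma$ are eigenvalues by Theorem 1, and
$$
\prod_{i=1}^n|\lambda-\lambda_i|=|P(\lambda)-\sigma|\le\frac{\pi}{m}.
$$
The smallest factor is at most $(\pi/m)^{1/n}$. The last assertion follows because $\Gamma$ is closed and contains all the spectra. ∎

The formula from which the original proof starts is also a consequence of the recurrence. Let $n_1<\dots<n_K=n$ be the elements of $\{1,\dots,n\}\setminus S$, and put $n_0=0$ and $\ell_k=n_k-n_{k-1}$. The modified Chebyshev polynomials of [5] are
$$
Z_0=1,\qquad Z_1=\lambda-1,\qquad Z_r=(\lambda-2)Z_{r-1}-Z_{r-2}.
$$

**Corollary 2** (see [5, Theorems 2–4]). *For the ring digraph $\mathcal G_{m,n}$,*
$$
\det(\mathcal L_N-\lambda I_N)=P(\lambda)^m-1,\qquad P=(-1)^n\prod_{k=1}^KZ_{\ell_k}.
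$$

*Proof.* Let $\mathcal L_N(t)$ be obtained by adding $1-t$ to the $(1,N)$ entry of $\mathcal L_N$. Its eigenvector equations are (2) with the closing condition $v_0=tv_N$. As in part 1 of Theorem 1, its eigenvalues are the zeros of $P^m-t$. These $N$ zeros are distinct unless $t$ is one of the finitely many critical values of $P^m$. For all other $t$,
$$
\det(\mathcal L_N(t)-\lambda I_N)=P(\lambda)^m-t,
$$
since both sides have leading term $(-\lambda)^N$. Both sides are polynomials in $t$, so the identity also holds at $t=1$.

Next, (3) gives $p_{n_k-1}=(1-\lambda)p_{n_k}$, while $i'=i+1$ for $n_{k-1}<i<n_k$. By induction on $r$,
$$
p_{n_k-r}=(-1)^rZ_r\,p_{n_k},\qquad 0\le r\le\ell_k.
$$
Applying this with $r=\ell_k$ for $k=1,\dots,K$ yields the product formula. ∎

**Remark 1.** The degree $2n$ in (4) does not come from repeated factors. In the complex coordinates $z=x+jy$ and $w=x-jy$, we have $f=P(z)P(w)-1$. A singular point of $f=0$ satisfies $P'(z)=P'(w)=0$, so there are finitely many such points, and $f$ is square-free.

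However, $f$ can be reducible even for a simple ring. For $n=6$ and $S=\{1,3\}$, we have $P=(Z_1Z_2)^2$, and all real points of the curve lie on the sextic $|Z_1Z_2|=1$. Irreducibility is claimed neither in [4] nor here; a criterion for it is given in [11].

### C. Quartic and Sextic Curves

Recurrence (3) produces the equation of the curve in $n$ steps. For $n=1$, it gives $P=1-\lambda$ and the circle of classical cyclic pursuit.

*The case $n=2$.* For $S=\{1\}$, we obtain $p_1=1-\lambda$ and $P=\lambda^2-3\lambda+1$. Thus $\Gamma$ consists of the Cassini ovals of [3]:
$$
\Bigl|\lambda-\frac{3-\sqrt5}{2}\Bigr|\cdot\Bigl|\lambda-\frac{3+\sqrt5}{2}\Bigr|=1.
$$

*The case $n=3$.* The patterns $S=\{1\}$ and $S=\{1,2\}$ give, respectively,
$$
|(\lambda-1)(\lambda^2-3\lambda+1)|=1
\qquad\text{and}\qquad
|\lambda^3-5\lambda^2+6\lambda-1|=1.
$$
These are the two sextics of [4].

### D. Weighted Rings

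The argument extends to periodic weights, provided that the links between macro-vertices remain one-way. Let the main arc leaving node $kn+i$ have weight $a_i>0$, and let the reverse arc have weight $c_i\ge0$, where $c_n=0$. Each term in (1) is now multiplied by the weight of its arc.

Put $d=\max_i(a_i+c_i)$ and define $P=p_0$ by $p_n=1$ and
$$
a_ip_{i-1}+c_ip_{i+1}+(d-a_i-c_i)p_i=(d-\lambda)p_i,\qquad i=n,\dots,1, \tag{5}
$$
with the term $c_np_{n+1}$ omitted.

**Theorem 2.** *If all $a_i>0$, all $c_i\ge0$, and $c_n=0$, then the Laplacian eigenvalues of the weighted ring with $m$ macro-vertices are exactly the solutions of $P(\lambda)^m=1$. The curve $|P(\lambda)|=1$ has order $2n$ and lies in the disk $|\lambda-d|\le d$.*

*Proof.* After loops of weight $d-a_i-c_i$ are attached, the eigenvector equations on each macro-vertex take the form (5). Since $a_i>0$ and $c_n=0$, they determine all coordinates from $v_N$ and give $v_0=P(\lambda)^mv_N$, as before. The leading term of $P$ is $(-\lambda)^n/(a_1\cdots a_n)$, which gives the order of the curve. Finally, the coefficients on the left of (5) are nonnegative and sum to $d$. For $\lambda$ on the curve, choosing $i$ and $M$ as in part 3 of Theorem 1 therefore gives $|d-\lambda|\,M\le dM$. ∎

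## IV. Conclusions

For ring digraphs whose identical macro-vertices are joined by one-way links, the localization theorem of [4] follows from the single recurrence (3):

- closing the ring gives the eigenvalue equation $P(\lambda)^m=1$;
- counting degrees gives the order of the curve;
- taking a term of largest modulus places the curve in a disk tangent to the imaginary axis at the origin.

The Chebyshev product formula and the density of the spectra, which were steps in the original proof, become corollaries.
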